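# Online Correlation Clustering: The Price of Optimizing Two Norms at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline, one clustering approximates every $\ell_p$-norm objective of correlation clustering within a constant factor. Davies, Moseley, and Newman brought this guarantee online, with polylogarithmic loss, by giving the algorithm a random sample. They also showed that the $\ell_\infty$-norm alone forces competitive ratio $\Omega(\log n)$ with a sample and $\Omega(n^{1/3})$ in random order.

We study these questions in the original online model of Mathieu, Sankur, and Schudy, where clusters can be merged but never split. There the $\ell_\infty$-norm turns out to be easy on its own. Up to an additive constant, its optimal ratio is $O(1)$ in random order and $\Theta(\varepsilon^{-1/2})$ with an $\varepsilon$-sample. It is hard, however, to combine it with the $\ell_1$-norm, which is also easy on its own. In random order, ratio $o(n)$ for $\ell_1$ forces ratio $\Omega(\sqrt n)$ for $\ell_\infty$. With a sample, ratio $n^{1-\Omega(1)}$ for $\ell_1$ forces ratio $\Omega(\log n)$ for $\ell_\infty$, which is tight. Finally, if each vertex is forgiven $b$ disagreements, the best simultaneous ratio in random order is $n^{\Theta(1/b)}$, up to constant factors.

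## 1 Introduction

In correlation clustering [BBC04], every pair among $n$ vertices is labeled positive or negative, and the task is to partition the vertices. A pair is a *disagreement* if it is positive and separated, or negative and kept together. Counting the disagreements at each vertex gives the *disagreement vector*. Its $\ell_1$-norm measures total error, and its $\ell_\infty$-norm measures the treatment of the worst-off vertex [PM16]. Offline there is no need to choose between them, since a single clustering is a constant-factor approximation for every $\ell_p$-norm [DMN24].

When vertices arrive online in adversarial order, the competitive ratio is $\Omega(n)$ [MSS10]. One remedy is the *random-order* (RO) model. Another is the *online-with-a-sample* (AOS) model, in which a random $\varepsilon$-fraction of the vertices is shown in advance. Davies, Moseley, and Newman [DMN26a] gave an AOS algorithm whose output has ratio $O(\varepsilon^{-6})$ for $\ell_1$, $O(\varepsilon^{-6}\log n)$ for $\ell_\infty$, and $O(\varepsilon^{-8}\log^4 n)$ for every $\ell_p$. They also proved lower bounds of $\Omega(\varepsilon^{-1}\log n)$ in the AOS model and $\Omega(n^{1/3})$ in the RO model. Both lower bounds concern the $\ell_\infty$-norm by itself, so they locate the difficulty in fairness.

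Both also assume that the fate of a pair is decided when its second vertex arrives. The model in which Mathieu, Sankur, and Schudy [MSS10] introduced the online problem is more permissive. The algorithm may merge existing clusters at any time, may never split one, and is not told when the input ends. Putting two vertices together is final, but keeping them apart is not. This raises two questions.

> *Do the lower bounds for the $\ell_\infty$-norm survive when clusters can be merged?*

> *If two norms each admit a constant ratio online, does one algorithm achieve both?*

### Our Contributions

The answer to both questions is no. From here on, all algorithms may merge clusters, and all lower bounds allow randomization and unlimited computation.

Let $\mathrm{cost}_p$ be the $\ell_p$-cost of the algorithm and $\mathsf{OPT}_p$ the offline optimum. For a nondecreasing function $\rho\ge1$, an algorithm is *$\rho$-competitive* for $\ell_p$ if
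$$\mathbb E[\mathrm{cost}_p]\le\rho(n)\,(\mathsf{OPT}_p+\beta)$$
on every instance. The constant $\beta$ may depend on $\varepsilon$ but not on the instance.

We first show that the $\ell_\infty$-norm alone needs no dependence on $n$.

**Theorem 1.** *The following hold. The algorithms are deterministic and run in polynomial time.*

1. **(Random order)** *There is an RO algorithm with $\mathbb E[\mathrm{cost}_\infty]=O(\mathsf{OPT}_\infty+1)$.*
2. **(With a sample)** *For $0<\varepsilon<1$, there is an AOS algorithm with $\mathbb E[\mathrm{cost}_\infty]=O\big(\varepsilon^{-1/2}\,\mathsf{OPT}_\infty+\varepsilon^{-1}\log(2/\varepsilon)\big)$.*
3. **(Optimality)** *If an AOS algorithm is $\rho$-competitive for $\ell_\infty$ with $\rho$ independent of $n$, then $\rho=\Omega(\varepsilon^{-1/2})$.*

The $\ell_1$-norm alone has ratio $3$ in the RO model [ACN08] and $O(1/\varepsilon)$ in the AOS model [LMV+21]. Our main results show that these guarantees are incompatible with those of Theorem 1.

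**Theorem 2.** *In the RO model:*

1. **(Two norms)** *Every algorithm that is $o(n)$-competitive for $\ell_1$ has ratio $\Omega(\sqrt n)$ for $\ell_\infty$.*
2. **(Intermediate norms)** *For fixed $2<p<\infty$, no algorithm is $o\big(n^{\min\{1/p,\;1/2-1/p\}}\big)$-competitive for $\ell_p$. For $p\ge4$ this is tight.*

So an algorithm that beats $\sqrt n$ for $\ell_\infty$ gains nothing for $\ell_1$ from the random order. Also, an intermediate norm can be far harder than both extremes: the optimal ratio for $\ell_4$ has order $n^{1/4}$.

**Theorem 3.** *Fix $0<\varepsilon\le3/4$ and $0<\delta<1$. Suppose an AOS algorithm is $O(n^{1-\delta})$-competitive for $\ell_1$. Then for all large $n$ there is an instance with at most $n$ vertices and $\mathsf{OPT}_\infty\le1$ on which*
$$\mathbb E[\mathrm{cost}_\infty]=\Omega\Big(\frac{\delta\log n}{\varepsilon\log(2/\varepsilon)}\Big).$$

For constant $\varepsilon$, the algorithm of [DMN26a] matches Theorem 3. Thus merging removes its factor of $\log n$ only if its $\ell_1$ guarantee is almost entirely given up. The table summarizes the picture.

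| | $\ell_1$ alone | $\ell_\infty$ alone | $\ell_\infty$, given ratio $O(1)$ for $\ell_1$ |
|---|---|---|---|
| Offline | $O(1)$ | $O(1)$ | $O(1)$ [DMN24] |
| RO | $O(1)$ [ACN08] | $O(1)$ (Thm. 1) | $\Omega(\sqrt n)$ (Thm. 2) |
| AOS, constant $\varepsilon\le 3/4$ | $O(1)$ [LMV+21] | $O(1)$ (Thm. 1) | $\Theta(\log n)$ (Thm. 3, [DMN26a]) |

An additive constant in $\ell_\infty$ forgives a few disagreements at every vertex, while in $\ell_1$ it forgives only a few in total. The separation in the RO model persists when the two norms are treated alike. Say that an algorithm has *ratio $\rho$ with slack $b$* for $\ell_p$ if $\mathbb E[\mathrm{cost}_p]\le\rho\,\mathsf{OPT}_p+b\,|V|^{1/p}$, where $V$ is the vertex set.

**Theorem 4.** *Let $b\ge1$ be an integer. In the RO model:*

1. **(Upper bound)** *One deterministic polynomial-time algorithm has ratio $O(n^{180/b})$ with slack $3b$ for every $p\in[1,\infty]$.*
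2. **(Lower bound)** *Let $n\ge2^{6400b}$. Suppose an algorithm has ratio $\sqrt n$ with slack $b$ for $\ell_1$ on all instances with at most $n$ vertices. Then on one of these instances, $\mathbb E[\mathrm{cost}_\infty]\ge\frac1{36}\,n^{1/(6400b)}\,(\mathsf{OPT}_\infty+b)$.*

Hence, on instances with at most $n$ vertices, slack $\Theta(\log n)$ is necessary and sufficient for a constant ratio in all norms. We have not optimized constants.

### 1.1 Related work

**Prior work offline.** The all-norms approximation of [DMN24] was improved and extended to all monotone symmetric norms by Cao, Li, and Ye [CLY24]. Heidrich, Irmai, and Andres [HIA24] gave a deterministic polynomial-time $4$-approximation for $\ell_\infty$, which we use as a black box. Lemma 1 below is also their observation.

**Prior work online.** Merge-only clustering goes back to Charikar, Chekuri, Feder, and Motwani [CCFM04]. In this model and in adversarial order, the optimal ratio for $\ell_1$ is $\Theta(n)$ [MSS10]. Chrobak et al. [CDFN14] treat the variant in which clusters must be cliques. Constant ratios for $\ell_1$ are possible with logarithmic recourse per vertex [CLMP22] or with metric weights [DMN26b]. Derakhshan et al. [DGR+26] study $\ell_1$ in random order with a bounded number of clusters.

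**Prior work in the AOS model.** The model is due to Kaplan, Naori, and Raz [KNR20]; see [HKL+26] for recent results on covering and facility location. Lattanzi et al. [LMV+21] applied it to $\ell_1$ correlation clustering. The closest work to ours is [DMN26a]. Our hard instances start from the two-clique example of [MSS10] and from the use of many copies of it in [DMN26a].

### 1.2 Technical overview

**Waiting before merging.** Our $\ell_\infty$ algorithm solves the revealed instance offline. It commits only to clusters that are much larger than the current offline cost. A union bound over its possible mistakes would need clusters of size $\Omega(\log n)$.

We avoid the union bound as follows. A mistake requires a vertex to reveal many of its misleading pairs and few of its typical ones. It is far more likely that some vertex reveals many pairs of both kinds. That raises the offline cost, and with it the threshold for merging. We make this precise by the switching method (see, e.g., [MW91]). The key step is to find where a switch took place with a number of guesses that does not depend on $n$.

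**Lower bounds.** Waiting costs each vertex only a constant, but it costs $\Omega(n)$ in total. So an algorithm that is good for $\ell_1$ must merge most of the small cliques it sees, in case the input ends. We hide among them one clique that should not be merged. With a sample there is an additional difficulty, because sampled vertices reveal that parts of the input are still to come. We conceal this by adding small complete components that look like the sampled parts of large ones.

### 1.3 Organization

Section 2 defines the models and proves two lemmas on the offline problem. Section 3 describes our two algorithms, and Sections 4 and 5 analyze them. Section 6 proves the lower bounds.

## 2 Preliminaries

We identify an instance with its graph $G$ of positive pairs, so "edge", "clique" and "component" refer to positive pairs. Let $N_v$ be the neighborhood of $v$, *including $v$*. If a clustering places $v$ in cluster $C(v)$, then $v$ has $y(v)=|N_v\triangle C(v)|$ disagreements. We write $\mathsf{OPT}_p(W)$ for the optimum of $G[W]$. It is nondecreasing in $W$, since clusterings can be restricted.

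### 2.1 The online models

A vertex arrives as a singleton cluster and reveals its edges to earlier vertices. The algorithm may then merge clusters. It knows a vertex only by its position in the input, and it does not know $n$. Its output is the clustering it holds when the input stops.

In the RO model, the adversary fixes $G$ and the order is uniformly random. In the AOS model, the adversary fixes both $G$ and an order $v_1,\dots,v_n$. Each vertex then enters the sample $S$ independently with known probability $\varepsilon$. The algorithm first receives $G[S]$, listed in uniformly random order, and then the other vertices in the adversary's order. As in [DMN26a], cost is measured on all of $G$.

### 2.2 Consequences of a small $\ell_\infty$-cost

For vertices $u,w$ and a set $W\subseteq V$, define
$$A_{uw}=N_u\cap N_w,\qquad B_{uw}=N_u\triangle N_w,\qquad Z(W)=\max_{u,w\in W}\min\{|A_{uw}\cap W|,\ |B_{uw}\cap W|\},$$
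with $Z(\emptyset)=0$.

**Lemma 1** ([HIA24])**.** *Let $\mathcal Q$ be a clustering of $G[W]$ with $\ell_\infty$-cost $d$, and let $u,w\in W$. If $\mathcal Q$ separates $u$ and $w$, then $|A_{uw}\cap W|\le2d$. Otherwise $|B_{uw}\cap W|\le2d$. In particular, $Z(W)\le2d$.*

*Proof of Lemma 1.* In either case, every vertex of the set in question forms a disagreement with $u$ or with $w$. ∎

For a set $C\subseteq V$, we record the disagreements caused by making $C$ a cluster:
$$\mathrm{err}_C(v)=\begin{cases}N_v\triangle C& v\in C,\\ N_v\cap C& v\notin C,\end{cases}\qquad\qquad\Delta_C(W)=\max_{v\in W}|\mathrm{err}_C(v)\cap W|.$$
The relation is symmetric: $x\in\mathrm{err}_C(v)$ if and only if $v\in\mathrm{err}_C(x)$. If $u\in C$ and $w\notin C$, then $A_{uw}\subseteq\mathrm{err}_C(u)\cup\mathrm{err}_C(w)$. Hence
$$|A_{uw}\cap W|\le2\Delta_C(W)\qquad\text{for }u\in C\cap W,\ w\in W\setminus C.\tag{1}$$

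**Lemma 2.** *Let $\mathcal Q$ be a clustering of $G[W]$ with $\ell_\infty$-cost $d$. If $|C\cap W|>2\Delta_C(W)+2d$, then $C\cap W$ is a cluster of $\mathcal Q$.*

*Proof of Lemma 2.* Let $u\in C\cap W$ and $w\in W$. More than $2d$ vertices of $C\cap W$ lie outside $\mathrm{err}_C(u)\cup\mathrm{err}_C(w)$. They belong to $A_{uw}$ if $w\in C$, and to $B_{uw}$ otherwise. By Lemma 1, $w$ is clustered with $u$ exactly when $w\in C$. ∎

## 3 Algorithm Description

The first algorithm is for the $\ell_\infty$-norm. It has a parameter $K\ge42$. Let $V_t$ be the set of vertices revealed by time $t$.

> **Algorithm 1.** After receiving the sample (if any), and after each arrival:
>
> 1. Use [HIA24] to find a clustering $\mathcal Q_t$ of $G[V_t]$ with $\ell_\infty$-cost $d_t\le4\,\mathsf{OPT}_\infty(V_t)$.
> 2. Call $Q\in\mathcal Q_t$ *ripe* if $|Q|\ge K(d_t+1)$.
> 3. For each ripe $Q$, merge all current clusters $P$ with $|P\cap Q|>|P|/2$.

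The majority rule in step 3 is borrowed from the algorithm of [MSS10] for maximizing agreements.

The second algorithm is for all norms with slack. It has an integer parameter $b\ge1$. For $X\subseteq V$, let $F(X)$ consist of the first $\min\{b,|X|\}$ vertices of $X$ to arrive. A vertex $v$ is *mature* once it has arrived and $b$ vertices of $N_v$ have arrived. From then on its *sketch* $F_v=F(N_v)$ is known.

> **Algorithm 2.** Maintain a list of *leaders*, each with an initially empty *group*. Each nonempty group is a cluster, and all other vertices are singletons. After each arrival:
>
> 1. A mature $x$ *supports* a mature $u$ if $x\in F_u$ and $|F_x\cap F_u|\ge0.9b$. Append to the list every unlisted vertex with at least $0.9b$ supporters.
> 2. A mature $v$ *accepts* a leader $u$ if $|F_v\cap F_u|>b/2$. Every vertex that is in no group and accepts some leader joins the group of the first leader it accepts.

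A leader need not belong to its own group. Since the list grows only at its end, each vertex joins the first leader that it accepts in the final list. The sketches are those of Broder [Bro97], and the support test is modeled on the agreement test of Cohen-Addad et al. [CLM+21].

## 4 Cost of Algorithm 1

Fix an $\ell_\infty$-optimal clustering $\mathcal C^*$ of $G$, and let $D=\mathsf{OPT}_\infty$. Then $|\mathrm{err}_C(v)|\le D$ for all $C\in\mathcal C^*$ and $v\in V$, and $d_t\le4D$ at all times.

### 4.1 Spoiled clusters

Call $C\in\mathcal C^*$ *spoiled* if at some time a ripe cluster has vertices both inside and outside $C$. Let $M$ be the largest size of a spoiled cluster, or $0$ if there is none.

**Lemma 3.** *Algorithm 1 always has $\mathrm{cost}_\infty=O(K(D+1)+M)$.*

*Proof of Lemma 3.* Let $L=\max\{M,K(4D+1)\}$, and take $C\in\mathcal C^*$ with $|C|>L$. Every ripe cluster is inside $C$ or disjoint from it. Clusters that are merged all meet one ripe cluster, so by induction the same holds for the algorithm's clusters. At the final step, $C$ is a cluster of $\mathcal Q_t$ by Lemma 2, and it is ripe. So $C$ is an output cluster, and its vertices pay at most $D$.

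Every remaining vertex $v$ has $|N_v|\le L+D$, and its output cluster $P$ contains only remaining vertices. If $P$ is not a singleton, it was formed at some time $t$ from a ripe $Q$ with $|P|<2|P\cap Q|$. For $x\in P\cap Q$ we have $|Q|\le|N_x|+d_t\le L+5D$. Hence $y(v)\le|N_v|+|P|\le3L+11D$. ∎

**Lemma 4.** *If $C$ is spoiled at time $t$, there is an edge $uw$ with $u\in C\cap V_t$ and $w\in V_t\setminus C$ such that*
$$|B_{uw}\cap V_t|\le2d_t\qquad\text{and}\qquad(K-2)(d_t+1)\le|A_{uw}\cap V_t|\le2\Delta_C(V_t)\le2D.$$

*Proof of Lemma 4.* Let $Q$ be the ripe cluster that spoils $C$. Any two of its vertices have at least $|Q|-2d_t\ge(K-2)(d_t+1)$ common neighbors in $Q$. So $G[Q]$ is connected, and one of its edges $uw$ leaves $C$. Apply Lemma 1 and (1). ∎

In particular $M=0$ if $D=0$, so assume $D\ge1$.

The next lemma locates a switch. Consider an increasing sequence of vertex sets and an integer $j\ge1$. Take the first set $U$ in the sequence with $Z(U)\ge j$, if there is one. The *$j$-marker* of the sequence is a pair attaining $Z(U)$, chosen by a fixed rule.

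**Lemma 5.** *Suppose $Z(W)<j$, and the sequence contains a set $W'\subseteq W\cup Y$ with $Z(W')\ge j$. Then its $j$-marker contains a vertex $z\in W'$ with $N_z\cap Y\ne\emptyset$.*

*Proof of Lemma 5.* The marker $\{z,z'\}$ lies in $W'$, and both $A_{zz'}$ and $B_{zz'}$ have at least $j$ vertices in $W'$. If $N_z\cup N_{z'}$ missed $Y$, then $z$, $z'$ and all these vertices would lie in $W$. This would give $Z(W)\ge j$. ∎

### 4.2 The AOS model

Here $V_t=V_t(S)=S\cup\{v_1,\dots,v_t\}$ for $0\le t\le n$.

**Lemma 6.** *Let $m\ge8D$ and $r=\lfloor\varepsilon m/16\rfloor$, and suppose $r\ge4D/(K-2)$. The probability that some cluster of size exactly $m$ is spoiled is at most $2m^42^{-r}$.*

*Proof of Lemma 6.* Call $S$ *bad* if some run with sample $S$ spoils a cluster of size $m$. For each bad $S$, fix $C,t,u,w$ as in Lemma 4, and put $j=2d_t+1$. That lemma gives $j\le4D/(K-2)\le r$.

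**The switch.** Let $B=(C\cap N_u)\setminus N_w$. Then $|B|\ge m-2D$. Since $B\subseteq B_{uw}$ and $S\subseteq V_t$, we also have $|B\cap S|\le2d_t<r$. Hence $|B\setminus S|\ge m/2$.

For each $r$-element set $Y\subseteq B\setminus S$, switch $S$ to $S'=S\cup Y$. There are at least $(m/(2r))^r\ge(8/\varepsilon)^r$ choices of $Y$, and each has $\mathbb P[S']\ge\varepsilon^r\,\mathbb P[S]$. So the samples obtained from $S$ have total probability at least $8^r\,\mathbb P[S]$.

**Undoing the switch.** By Lemma 1, $Z(V_t(S))<j$. On the other hand, $V_t(S')=V_t(S)\cup Y$, and the pair $u,w$ shows that $Z(V_t(S'))\ge j$. By Lemma 5, the $j$-marker of $V_0(S'),\dots,V_n(S')$ contains a vertex $z$ such that $N_z$ meets $C$.

Given $S'$, we can therefore recover $S$ by specifying:

- $j$ and $z$, in at most $2m$ ways;
- $C$, one of the at most $D+1\le m$ clusters that meet $N_z$;
- $uw$, one of the at most $mD\le m^2$ edges leaving $C$;
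- $Y$, a subset of $B\cap S'$, which has fewer than $2r$ elements.

So each $S'$ arises from at most $2m^44^r$ bad samples. Double counting gives $8^r\,\mathbb P[S\text{ is bad}]\le2m^44^r$. ∎

*Proof of item 2 of Theorem 1.* Let $m_0=c\,\big(D+D/(K\varepsilon)+\varepsilon^{-1}\log(2/\varepsilon)\big)$ for a large absolute constant $c$. Lemma 6 applies to all $m\ge m_0$, so
$$\mathbb E[M]\le m_0+\sum_{m\ge m_0}4m^52^{-\varepsilon m/16}\le m_0+O(\varepsilon^{-6})\,2^{-\varepsilon m_0/32}=m_0+O(1).$$
Take $K=\lceil42/\sqrt\varepsilon\,\rceil$ and apply Lemma 3. ∎

### 4.3 The RO model

Take $K=42$. In random order a mistake may involve only a constant number of vertices, so we cannot afford the factor $m^4$ of Lemma 6. We instead identify most of the switch by ranks in the arrival order.

Fix $m\ge2^{27}D$, and call $C\in\mathcal C^*$ *large* if $|C|\ge m$. Let $\Delta(W)$ be the maximum of $\Delta_C(W)$ over large $C$, or $0$ if there is none. Let $\mathcal F_s$ be the set of orders that have a prefix $W$ with
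$$\Delta(W)=s\qquad\text{and}\qquad\mathsf{OPT}_\infty(W)\le s/20.$$
If a large cluster is spoiled at time $t$, then $\Delta(V_t)\ge20(d_t+1)$ by Lemma 4. So the order lies in $\mathcal F_s$ for some $20\le s\le D$.

**Lemma 7.** *For $20\le s\le D$ and $r=\lfloor s/4\rfloor$, we have $\mathbb P[\mathcal F_s]\le(2^{26}D/m)^r$.*

*Proof of Lemma 7.* Note that $r\ge s/5$. For each order $\pi\in\mathcal F_s$, fix a prefix $W$ as above. Fix also a large $C$ and a vertex $v\in W$ such that $L=\mathrm{err}_C(v)\cap W$ has size $s$. For any vertex $z$, let $T_z$ be the set of neighbors of $z$ in large clusters that do not contain $z$.

**Claim 1.** *We have $|C\cap W|\le3s$, and $|T_z\cap W|\le3s$ for every $z\in W$.*

*Proof of Claim 1.* Let $\mathcal Q$ be an optimal clustering of $G[W]$, with cost $d\le s/20$. If $|C\cap W|>3s$, then $C\cap W\in\mathcal Q$ by Lemma 2. Then $v$ has at least $s>d$ disagreements in $\mathcal Q$, a contradiction.

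If $\mathcal Q$ separates $z$ from all of $T_z\cap W$, this set has size at most $d$. Otherwise $z$ is clustered with some $u\in T_z\cap W$. Then (1), applied to the large cluster containing $u$, and Lemma 1 give
$$|N_z\cap W|\le|A_{uz}\cap W|+|B_{uz}\cap W|\le2s+2d.\qquad∎$$

**The switch.** Fix a set $X=\{x_1,\dots,x_r\}\subseteq L$. Choose distinct $y_1,\dots,y_r\in C\setminus(W\cup\mathrm{err}_C(v))$ such that
$$|\mathrm{err}_C(y_1)\cap L|\le s/2\qquad\text{and}\qquad y_2,\dots,y_r\notin\mathrm{err}_C(y_1).$$
By symmetry of $\mathrm{err}_C$, we have $\sum_y|\mathrm{err}_C(y)\cap L|\le sD$. So the condition on $y_1$ excludes at most $2D$ vertices. By Claim 1, at most $6D$ vertices of $C$ are excluded at each step, leaving at least $m/2$ choices.

Let $\pi'$ be obtained from $\pi$ by exchanging the positions of $x_i$ and $y_i$ for every $i$. This gives at least $(m/2)^r$ distinct orders. Writing $Y=\{y_1,\dots,y_r\}$, the set $W'=(W\setminus X)\cup Y$ is a prefix of $\pi'$. It contains $v$, since $v\notin L$.

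**Claim 2.** *$Z(W)<r\le Z(W')$.*

*Proof of Claim 2.* Lemma 1 gives $Z(W)\le s/10<r$. Let $L'=L\setminus(X\cup\mathrm{err}_C(y_1))$, so $|L'|\ge s/2-r\ge r$. A vertex of $L'\cup Y$ lies in $N_{y_1}$ exactly when it lies in $C$. If $v\in C$, it follows that $Y\subseteq A_{vy_1}$ and $L'\subseteq B_{vy_1}$. If $v\notin C$, then $Y\subseteq B_{vy_1}$ and $L'\subseteq A_{vy_1}$. ∎

**Undoing the switch.** Given $\pi'$, we recover $\pi$ in four steps. Below, "first" refers to the order $\pi'$.

- *The cluster $C$.* By Claim 2 and Lemma 5, the $r$-marker of the prefixes of $\pi'$ contains some $z\in W'$ with $N_z\cap Y\neq\emptyset$. Either $z\in C$, or $z\in W$ and $C$ meets $T_z\cap W'$. In the second case $|T_z\cap W'|\le4s$ by Claim 1, so $C$ contains one of the first $4s$ vertices of $T_z$. This leaves at most $2(4s+1)$ choices.
- *The set $Y$.* Since $|C\cap W'|\le4s$, the set $Y$ lies among the first $4s$ vertices of $C$. This leaves at most $2^{4s}$ choices.
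- *The vertex $v$.* If $v\in C$, it is among the first $4s$ vertices of $C$. Otherwise, any $x\in L\setminus X$ is among them, and $v$ lies in $\mathrm{err}_C(x)\cap W'$. This set has size at most $s+r$, so $v$ is among the first $2s$ vertices of $\mathrm{err}_C(x)$. This leaves at most $4s+8s^2$ choices.
- *The exchanged pairs.* The partner of each $y\in Y$ lies in $\mathrm{err}_C(v)$. This leaves at most $D^r$ choices.

For $s\ge20$ we have $2(4s+1)(4s+8s^2)\le2^s$. So each $\pi'$ arises from at most $2^{5s}D^r\le(2^{25}D)^r$ orders. Double counting gives $|\mathcal F_s|\,(m/2)^r\le n!\,(2^{25}D)^r$. ∎

*Proof of item 1 of Theorem 1.* Summing Lemma 7 over $s\ge20$ gives $\mathbb P[M\ge m]\le8\,(2^{26}D/m)^5$ for all $m\ge2^{27}D$. Hence $\mathbb E[M]=O(D)$, and Lemma 3 finishes the proof. ∎

## 5 Cost of Algorithm 2

Fix any clustering $\mathcal C^*$, with disagreement vector $y^*$. For $C\in\mathcal C^*$, let $\bar y_C$ be the average of $y^*$ over $C$. Put $R=2^{20}(3n^3)^{20/b}$, and define
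$$H_C=\{v\in V:|\mathrm{err}_C(v)|>|C|/R\}.$$
Since $\sum_v|\mathrm{err}_C(v)|\le2|C|\bar y_C$, we have
$$|H_C|\le2R\,\bar y_C.\tag{2}$$
Call $C$ *tame* if $|H_C|\le|C|/R$, and call the vertices of $C\setminus H_C$ *light*. Below, $y$ is the algorithm's disagreement vector, and maturity refers to the end of the input.

**The good event.** If $E\subseteq X$ and $|E|\le|X|/R$, a union bound over sets of positions gives
$$\mathbb P\big[|F(X)\cap E|>b/20\big]\le2^bR^{-b/20}=1/(3n^3).$$
So with probability at least $1-1/n$, we have $|F(X)\cap E|\le b/20$ for all of the following pairs $(X,E)$:

1. $(C,\ C\cap H_C)$ for tame $C$;
2. $(C\cup\mathrm{err}_C(v),\ \mathrm{err}_C(v))$ for $C\in\mathcal C^*$ and $v\notin H_C$;
3. $(N_x,\ N_x\cap N_v)$ whenever $|N_x|\ge R|N_v|$.

The next two lemmas assume this event.

**Lemma 8.** *Every vertex $v$ has $y(v)\le4R|N_v|$.*

*Proof of Lemma 8.* This is clear if $v$ is in no group. Otherwise let $v$ be in the group $P$ of a leader $u$, and let $T\subseteq F_u$ be the set of supporters of $u$. Each $x\in T$ has $|F_x\cap F_v|>0.4b$, so $|N_x|<R|N_v|$ by item 3. The neighborhood of each member of $P$ contains more than $0.4b$ vertices of $T$. Hence $0.4b|P|\le\sum_{x\in T}|N_x|\le bR|N_v|$. Finally, $y(v)\le|N_v|+|P|$. ∎

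**Lemma 9.** *If $C$ is tame and $v\in C$ is light, then $y(v)\le y^*(v)+|H_C|+2b$.*

*Proof of Lemma 9.* Let $F=F(C)$. If $x\in C$ is light and mature, then by item 2 at least $0.95b$ of the first $b$ vertices of $C\cup N_x$ lie in $C\cap N_x$. These vertices belong to both $F$ and $F_x$, so
$$|F_x\cap F|\ge0.95b.\tag{3}$$

Suppose a light vertex of $C$ accepts a leader $u$. By (3), $|F_u\cap F|>0.45b$. At most $0.1b$ of these vertices fail to support $u$, and by item 1 at most $0.05b$ lie in $H_C$. So some light $x\in C$ supports $u$, and (3) gives $|F_u\cap F|\ge0.85b$. This has two consequences:

- By (3), every mature light vertex of $C$ accepts $u$.
- Every $w$ that accepts $u$ has $|N_w\cap F|>0.35b$, so $w\in C\cup H_C$ by item 2.

Thus the output cluster $P$ of $v$ is contained in $C\cup H_C$. If $|C|<2b$, this gives $|P\triangle C|\le|H_C|+2b$.

If $|C|\ge2b$, all light vertices of $C$ are mature. By (3) and item 1, $F_v$ contains at least $0.9b$ of them, and by (3) each supports $v$. So $v$ is a leader, and it accepts itself. All light vertices of $C$ therefore accept the same nonempty set of leaders and join the same group. Hence $P\triangle C\subseteq H_C$.

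In both cases the lemma follows from $y(v)\le y^*(v)+|P\triangle C|$. ∎

*Proof of item 1 of Theorem 4.* Take $\mathcal C^*$ optimal for $\ell_p$, and let $v\in C\in\mathcal C^*$. If $v\in H_C$, then $|C|\le Ry^*(v)$. If $C$ is not tame, then $|C|\le2R^2\bar y_C$ by (2). In these two cases, use Lemma 8 with $|N_v|\le|C|+y^*(v)$. Otherwise use Lemma 9 and (2). In every case,
$$y(v)\le8R^3\big(y^*(v)+\bar y_C\big)+2b.$$
Averaging within clusters does not increase an $\ell_p$-norm. So on the good event, $\mathrm{cost}_p\le16R^3\,\mathsf{OPT}_p+2b\,n^{1/p}$, where $R^3=O(n^{180/b})$. The complementary event adds at most $n^{1/p}$ to the expectation. ∎

## 6 Lower Bounds

### 6.1 Lower bound for the RO model

Generate the random order by giving each vertex an independent uniform time in $[0,1]$. Let $W$ be the set of vertices with time at most $\tau$. The algorithm sees neither the times nor $n$, which gives the following.

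**Observation 1.** *Given $W$, the clustering held once $W$ has arrived is distributed as the algorithm's output on the instance $G[W]$. This distribution is invariant under the automorphisms of $G[W]$.*

**Lemma 10.** *For every RO algorithm and every sufficiently large $k$, one of the following holds.*

1. *On some disjoint union of cliques with at most $3k$ vertices, $\mathbb E[\mathrm{cost}_p]\ge k^{1/p}/30$ for all finite $p$.*
2. *On some instance with $2k^2$ vertices and $\mathsf{OPT}_\infty\le1$, we have $\mathbb E[\mathrm{cost}_\infty]\ge(k-1)/50$.*

*Proof of Lemma 10.* Let $G$ have $k$ components, each consisting of two $k$-cliques joined by a perfect matching. Clustering by cliques gives $\mathsf{OPT}_\infty\le1$. Take $\tau=1/k$. Call $W$ *good* if $|W|\le3k$ and $G[W]$ is a disjoint union of cliques with at least $k/10$ isolated edges, one of which is a matching edge.

A given component meets $W$ in exactly the two ends of a matching edge with probability $k^{-1}(1-1/k)^{2k-2}\ge e^{-2}/k$. It has no matching edge inside $W$ with probability at least $1-1/k$. So with probability at least $e^{-2}(1-1/k)^{k-1}\ge e^{-3}$, one component is of the first kind and all others are of the second.

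A component meets $W$ in exactly two vertices, both in the same clique, with probability tending to $e^{-2}>1/10$. Also $\mathbb E|W|=2k$. By Chebyshev's inequality, $W$ is good with probability at least $e^{-3}-o(1)\ge1/25$.

By Observation 1, given a good $W$, all isolated edges of $G[W]$ have been merged with the same probability $q(W)$.

Suppose $q(W)\le1/2$ for some good $W$. On the instance $G[W]$, the number $U$ of vertices with a disagreement satisfies $\mathbb E[U]\ge k/10$ and $U\le3k$. So $\mathbb E[U^{1/p}]\ge(3k)^{1/p-1}\,\mathbb E[U]\ge k^{1/p}/30$, and item 1 holds.

Otherwise, on $G$ the algorithm merges the ends $u,w$ of a matching edge with probability at least $1/50$. It can never separate them, and $|B_{uw}|=2k-2$. Lemma 1 gives item 2. ∎

Lemma 10 also shows that the additive constant in item 1 of Theorem 1 cannot be dropped.

*Proof of Theorem 2.* The instance in the first alternative has optimum $0$. So ratio $o(n)$ for $\ell_1$ rules out that alternative for all large $k$. The second alternative then gives ratio $\Omega(\sqrt n)$ for $\ell_\infty$.

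Next, suppose the ratio for $\ell_p$ is $\rho$. The first alternative gives $\rho(3k)=\Omega(k^{1/p})$. In the second, $\mathsf{OPT}_p\le(2k^2)^{1/p}$, so $\rho(2k^2)=\Omega(k^{1-2/p})$. This proves the lower bound in item 2.

For tightness, Algorithm 1 satisfies $\mathbb E[\mathrm{cost}_p]\le n^{1/p}\,\mathbb E[\mathrm{cost}_\infty]=O(n^{1/p})(\mathsf{OPT}_p+1)$, because $\mathsf{OPT}_\infty\le\mathsf{OPT}_p$. For $p\ge4$ we have $1/p\le1/2-1/p$. ∎

### 6.2 Lower bound for the RO model with slack

The remaining proofs use one gadget. For $h\ge2$ and $m\ge0$, the graph $\Gamma(h,m)$ consists of an $h$-clique, its *head*, and a disjoint $m$-clique, its *body*. One head vertex, the *hinge*, is joined to the whole body.

**Observation 2.** *Clustering the hinge with the head has $\ell_\infty$-cost $m$. Clustering it with the body has $\ell_\infty$-cost $h-1$ and $\ell_1$-cost $2(h-1)$. By Lemma 1, every clustering that puts the hinge with another head vertex has $\ell_\infty$-cost at least $m/2$.*

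With slack, an algorithm can afford to leave unmerged all cliques of a few chosen sizes. We therefore hide a head among the cliques of every typical size.

*Proof of item 2 of Theorem 4.* Set
$$h=400b,\qquad R=\lfloor n^{1/(16h)}\rfloor\ge2,\qquad m=Rh,\qquad k=R^{7h},\qquad J=k\lceil\sqrt n\,\rceil.$$
Let $G$ be the disjoint union of $k$ copies of $\Gamma(2h,m)$ and $J$ cliques of size $m$. It has at most $2Jm\le\sqrt n\,R^{8h}\le n$ vertices. By Observation 2, $\mathsf{OPT}_\infty\le2h$ and $\mathsf{OPT}_1\le4hk$.

Take $\tau=1/R$, and let $I$ be the set of integers in $[h/2,2h]$. Call $W$ *good* if:

- for each $j\in I$, some gadget meets $W$ in exactly $j$ vertices, all in its head and including its hinge;
- at least half of the $J$ cliques meet $W$ in a number of vertices that lies in $I$;
- $|W|\le10Jh$.

For fixed $j$, a gadget has the first property with probability at least $R^{-2h}(1-1/R)^{2Rh}\ge R^{-2h}4^{-2h}\ge R^{-6h}$. So the first condition fails with probability at most $2h\exp(-R^h)\le0.01$. By Chebyshev's inequality, the count for a clique falls outside $I$ with probability at most $4/h\le0.01$. So by Markov's inequality the second condition fails with probability at most $0.02$. The third fails with probability at most $0.2$, since $\mathbb E|W|\le2Jh$. Hence $W$ is good with probability at least $2/3$.

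Fix a good $W$ and $j\in I$. By Observation 1, all edges in components of $G[W]$ that are $j$-cliques have been merged with the same probability $q_j$. Suppose $q_j\le1/2$ for every $j\in I$. Then on the instance $G[W]$,
$$\mathbb E[\mathrm{cost}_1]\ge\frac J2\cdot\frac12\cdot\frac h2\Big(\frac h2-1\Big)\ge\frac{Jh^2}{20}.$$
But the assumed guarantee allows only $4hk\sqrt n+10bJh\le4Jh+Jh^2/40<Jh^2/20$.

So $q_j>1/2$ for some $j\in I$. By the first condition, a hinge is then merged with another vertex of its head with probability more than $1/2$. On $G$, Observation 2 gives
$$\mathbb E[\mathrm{cost}_\infty]\ge\frac23\cdot\frac12\cdot\frac m2=\frac{Rh}6\ge\frac R{18}\,(\mathsf{OPT}_\infty+b).$$
Finally, $R\ge\frac12n^{1/(6400b)}$. ∎

### 6.3 Lower bounds for the AOS model

Given integers $h,m,k,s,J$, put $\Lambda=(100k)^2$. We define two random instances. Both, including their orders, are drawn independently of the sample.

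- The *short* instance has $J$ isolated edges. For each $0\le i\le s$, it also has an independent $\mathrm{Poisson}(\Lambda\varepsilon^{-i})$ number of copies of $\Gamma(h,i)$, called *decoys*. Its order is uniformly random.
- The *long* instance has, in addition, $k$ *real* copies of $\Gamma(h,m)$. The real bodies come last, and all other vertices come first in uniformly random order.

The *pause* is the end of the short instance, or the moment just before the real bodies in the long one. At the pause the algorithm has seen the sampled part of each real body. The next lemma shows that it still cannot tell whether the input is over.

**Lemma 11.** *Consider the input received and the clustering held at the pause. The total variation distance between their joint distributions in the two instances is at most $0.01+k\,\mathbb P[\mathrm{Bin}(m,\varepsilon)>s]$.*

*Proof of Lemma 11.* Let the *view* be the isomorphism type of the revealed graph, with the sampled vertices marked. In both instances, given the view, the algorithm has received the marked vertices in uniformly random order and then the unmarked ones in uniformly random order. So it suffices to compare views.

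Condition on the numbers $i_1,\dots,i_k$ of sampled vertices in the real bodies. Except with probability $k\,\mathbb P[\mathrm{Bin}(m,\varepsilon)>s]$, all are at most $s$.

Say that a gadget has *type $i$* if its revealed body consists of $i$ vertices, all of them sampled. By Poisson thinning, the numbers of decoys of types $0,\dots,s$ are independent $\mathrm{Poisson}(\Lambda)$ variables, and they are independent of the other decoys. The real gadgets have types $i_1,\dots,i_k$. All heads are sampled independently at rate $\varepsilon$.

Thus both views are generated in the same way from the vector of type counts, and the long instance shifts that vector by $k$ unit vectors. By unimodality, the distance between $\mathrm{Poisson}(\Lambda)$ and its shift by one equals its largest point mass. This is at most $\Lambda^{-1/2}$ by Stirling's formula. The shifts therefore contribute at most $k\Lambda^{-1/2}=0.01$. ∎

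*Proof of Theorem 3.* Let $c>0$ be a small absolute constant, and set
$$h=2,\quad J=\lfloor n/3\rfloor,\quad m=\Big\lfloor\frac{c\,\delta\ln n}{\varepsilon\ln(2/\varepsilon)}\Big\rfloor,\quad k=\big\lceil(1-\varepsilon)^{-(m+2)}\big\rceil,\quad s=\lceil5\varepsilon m\rceil.$$
Since $\varepsilon\le3/4$, we have $1-\varepsilon\ge e^{-2\varepsilon}$ and $k\le32e^{2\varepsilon m}$. Also $\mathbb P[\mathrm{Bin}(m,\varepsilon)>s]\le e^{(e-1)\varepsilon m-s}\le e^{-3\varepsilon m}$. So the distance in Lemma 11 is at most $0.01+o(1)$.

The expected number of decoy vertices is at most
$$(s+1)(s+2)\Lambda\varepsilon^{-s}=\exp\big(O(\varepsilon m\ln(2/\varepsilon))\big).$$
For small $c$ and large $n$, both this and the number $k(m+2)$ of real vertices are at most $n^{\delta/2}$. So with probability $1-o(1)$, each instance has at most $n^{2\delta/3}$ decoy vertices and at most $n$ vertices in all. Such a short instance has $\mathsf{OPT}_1\le n^{2\delta/3}$ by Observation 2. The algorithm's expected $\ell_1$-cost on it is therefore $o(n)$.

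At the pause, consider the isolated edges of the revealed graph that have no sampled end. Let $\phi$ be the fraction of them that are not merged, with $\phi=0$ if there are none. With probability $1-o(1)$ there are at least $J/20$ such edges. So $\mathbb E[\phi]=o(1)$ in the short instance, and by Lemma 11, $\mathbb E[\phi]\le0.01+o(1)$ in the long one.

By the choice of $k$, with probability at least $1-1/e$ some real gadget has no sampled vertex. Its head is then one of these isolated edges. Given the graph and the sample, symmetry shows that each such edge is unmerged with the same probability, namely the conditional mean of $\phi$. So a real head is merged with probability at least $1-1/e-0.01-o(1)>0.6$. In that case the final $\ell_\infty$-cost is at least $m/2$.

By averaging, some fixed long instance with at most $n$ vertices has $\mathbb E[\mathrm{cost}_\infty]\ge m/4$. It has $\mathsf{OPT}_\infty\le1$ by Observation 2. ∎

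*Proof of item 3 of Theorem 1.* Suppose $\mathbb E[\mathrm{cost}_\infty]\le\rho\,(\mathsf{OPT}_\infty+\beta)$ on every instance. Choose $m$ with $\varepsilon m\ge\max\{1,\beta\}$, and set
$$J=0,\qquad k=1,\qquad s=\lceil10\varepsilon m\rceil,\qquad h=\lceil20\rho s\rceil+1.$$
The short instance has $\mathsf{OPT}_\infty\le s$, so the expected cost on it is at most $2\rho s\le(h-1)/10$. With probability at least $0.9$, the cost is less than $h-1$.

By Markov's inequality, the distance in Lemma 11 is at most $0.11$. So in the long instance, with probability at least $0.79$, the clustering at the pause has cost less than $h-1$ on the revealed graph. The real hinge then shares a cluster with another vertex of its head, and the final cost is at least $m/2$.

The long instance has $\mathsf{OPT}_\infty\le h-1$. Therefore
$$m/3\le\rho\,(h+\beta)\le2\rho h\le484\,\rho^2\varepsilon m,$$
which gives $\rho=\Omega(\varepsilon^{-1/2})$. ∎

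## 7 Conclusion

When clusters can be merged, total error and fairness each admit a constant competitive ratio, both in random order and with a constant-rate sample. Unlike offline, no algorithm achieves both. Keeping a constant ratio for $\ell_1$ costs a factor $\Omega(\sqrt n)$ for $\ell_\infty$ in random order, and a factor $\Theta(\log n)$ with a sample. So the case for the sample made in [DMN26a] extends to merging algorithms, but there it rests on the demand for several norms at once.

Some of our bounds are not matched here. We give no matching upper bound for item 1 of Theorem 2, or for item 2 when $2<p<4$. We also do not determine the constant in the exponent of Theorem 4, or the optimal dependence on $\varepsilon$ in Theorem 3.
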